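# The local order of convergence of the Wang–Yuan affine scaling step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yuan chose their affine scaling for bound constrained optimization so that one trust region step solves a linear problem. We ask what the same ellipsoid does for a nonlinear objective when the bounds are left out of the subproblem. We assume exact Lipschitz Hessians, exact subproblem solutions, radii bounded away from zero and the strong second-order sufficient condition. If the step is projected onto the box and damped in proportion to the residual, the iteration converges locally with R-order at least 4/3, without strict complementarity.

This order is sharp. At every such solution with both a strongly active and a degenerate bound, the Q-order is exactly 4/3 from an open set of starting points, provided the threshold in the scaling is below the least eigenvalue of the reduced Hessian. A safeguarded version has a stationary accumulation point on compact level sets and keeps the order. If the step is truncated instead of projected, the iterates can converge to a nonstationary point of a convex quadratic in two variables. Finally, the scaling is the only diagonal one that is exact for linear problems. A rank-one exact scaling gives feasible ellipsoids and local Q-quadratic convergence under the ordinary second-order sufficient condition.

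**Keywords:** bound constrained optimization; trust region; affine scaling; degeneracy; order of convergence

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad l\le x\le u, \tag{1}$$

where $f$ is twice continuously differentiable, $l<u$, and infinite bounds are allowed. At a stationary point, an active bound is *strongly active* if the corresponding partial derivative is nonzero, and *degenerate* otherwise.

Affine scaling methods, which go back to Dikin [3], minimize a model of $f$ over an ellipsoid adapted to the bounds. The methods of Coleman and Li [1,2] converge quadratically under second-order sufficiency and strict complementarity. Heinkenschloss, Ulbrich and Ulbrich [5] showed that this fast convergence can be lost at degenerate solutions. They restored it, under the strong second-order sufficient condition, by projecting the step and changing the scaling of variables that look degenerate. Kanzow and Klug [6] obtained the same rate using the identification technique of [4]. Degeneracy is also an obstacle for primal–dual methods [8], where specially designed steps give fractional orders of convergence [7,9].

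Wang and Yuan [11] derived a scaling from a different principle: for a linear objective, the minimizer over the ellipsoid should be the optimal vertex. Their ellipsoid is not contained in the feasible set. They reported that truncating its step works badly, and therefore put the bounds back into the subproblem. They proved global convergence but gave no rate. For a related radius-dependent scaling, Wang [10] proved Q-linear convergence of the objective values at nondegenerate solutions. We know of no superlinear rate for these scalings.

We ask what exactness for linear objectives achieves on nonlinear ones. It turns out that the trust region multiplier handles degeneracy by itself, with no change to the scaling. The price is a cube root in the error estimate. Under assumptions (AS.1)–(AS.3) below, and with projection and damping of the kind used in [5], this gives the sharp local order 4/3. That is faster than the Coleman–Li step at degenerate solutions, and slower than the modified methods of [5,6]. The loss comes from requiring the scaling to be both exact and diagonal. With a rank-one exact scaling we obtain quadratic convergence under a weaker second-order condition than in [5,6], and without projection.

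Section 2 describes the exact scalings and the iteration. Section 3 determines the local order, and Section 4 adds a global safeguard. Section 5 treats truncation and the rank-one scaling, and Section 6 concludes.

**Notation.** The norm is Euclidean. A superscript $(i)$ denotes a component, a subscript $k$ an iteration, and a subscript set a subvector or submatrix. We often drop $k$ and mark the next iterate by $+$. The feasible set is $\mathcal F$, its interior is $\mathcal F^\circ$, and $P$ is the projection onto $\mathcal F$. We write $g=\nabla f(x)$ and $\pi(x)=\|x-P(x-g)\|$. The letter $C$ denotes positive constants that may depend on the problem and the parameters, but not on the iterate. The relation $s\asymp t$ means $t/C\le s\le Ct$.

## 2. The algorithm

Fix a threshold $\epsilon\in(0,1)$, a point $x\in\mathcal F^\circ$ and a radius $\Delta>0$. Let $a^{(i)}=x^{(i)}-l^{(i)}$ if $g^{(i)}\ge0$, and $a^{(i)}=u^{(i)}-x^{(i)}$ otherwise. Define

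$$\mathcal S=\{i: a^{(i)}\le\Delta,\ |g^{(i)}|\ge\epsilon a^{(i)}\},\qquad G=\sum_{i\in\mathcal S}a^{(i)}|g^{(i)}|. \tag{2}$$

With the scaling of [11, (13)–(15)], the subproblem without bounds is

$$\min_d\ q(d)=g^Td+\tfrac12d^TBd\quad\text{s.t.}\quad \sum_{i\in\mathcal S}\frac{|g^{(i)}|}{G\,a^{(i)}}(d^{(i)})^2+\sum_{i\notin\mathcal S}\frac{(d^{(i)})^2}{\Delta^2}\le1. \tag{3}$$

This ellipsoid was derived from the problem $\min\{c^Tx:x\ge0\}$ with $c>0$. Call an ellipsoid $\{Dz:\|z\|\le1\}$, where $D$ is any square matrix, *exact* at $x>0$ if $d=-x$ minimizes $c^Td$ over it.

**Proposition 2.1.** *The ellipsoid is exact if and only if $M=DD^T$ satisfies $Mc=(c^Tx)x$. The only exact ellipsoid with diagonal $M$ is that of (3), with $g=c$ and $\mathcal S=\{1,\dots,n\}$. The only exact ellipsoid consisting of feasible steps is the segment given by $M=xx^T$.*

*Proof.* The minimum of $c^Td$ is $-\sqrt{c^TMc}$. When it is nonzero, it is attained only at $-Mc/\sqrt{c^TMc}$. This gives the criterion, which for diagonal $M$ reads $M_{ii}=(c^Tx)x^{(i)}/c^{(i)}$.

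By the Cauchy–Schwarz inequality, every exact $M$ satisfies $M\succeq Mcc^TM/(c^TMc)=xx^T$. All steps are feasible if and only if $M_{ii}\le(x^{(i)})^2$ for all $i$. In that case the positive semidefinite matrix $M-xx^T$ has zero diagonal, so it vanishes. ∎

Suppose $\mathcal S\ne\emptyset$. Let $W$ be diagonal, with $W_{ii}=|g^{(i)}|/a^{(i)}$ on $\mathcal S$ and $W_{ii}=G/\Delta^2$ elsewhere. The constraint in (3) is then $d^TWd\le G$, and a solution satisfies

$$h:=g+Bd=-\mu Wd,\qquad\mu\ge0,\qquad\mu\,(d^TWd-G)=0. \tag{4}$$

For $\mu=1$, the rows in $\mathcal S$ are those of the Coleman–Li Newton system, which is accurate for strongly active variables. For $\mu=0$ we obtain the unconstrained Newton system, which is accurate for degenerate variables. When both kinds are present, one multiplier has to serve both.

**Algorithm 2.1** (Projected affine scaling iteration)

*Step 0.* Choose $x_0\in\mathcal F^\circ$ and $\theta>0$. Set $k=0$.

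*Step 1.* If $\pi(x_k)=0$, stop.

*Step 2.* Choose $\Delta_k$ and compute a global solution $d_k$ of (3).

*Step 3.* Set
$$\sigma_k=\min\{\tfrac12,\pi(x_k)^\theta\},\qquad x_{k+1}=\sigma_kx_k+(1-\sigma_k)P(x_k+d_k). \tag{5}$$
Increase $k$ and go to Step 1.

All iterates are strictly feasible. The choice $\theta=1$ gives damping of the order of the error, as is customary [1,5].

## 3. Local convergence properties

Let $x_*$ be a stationary point of (1). We use the following assumptions.

**(AS.1)** $\nabla^2f$ is locally Lipschitz, and $B_k=\nabla^2f(x_k)$.

**(AS.2)** $v^T\nabla^2f(x_*)v>0$ for every $v\ne0$ that vanishes on the strongly active indices.

**(AS.3)** $\Delta_k\ge\underline\Delta>0$ for all $k$.

The method is invariant under translations and sign changes of the variables. We may therefore assume that $x_*=0$ and that all active bounds are lower bounds. Put $c=\nabla f(0)$ and $H=\nabla^2f(0)$. Let $\mathcal A$, $\mathcal J$ and $\mathcal I$ be the strongly active, degenerate and inactive indices, and let $\mathcal R=\mathcal J\cup\mathcal I$. Thus $c_{\mathcal A}>0$ and $c_{\mathcal R}=0$.

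In the lemmas below, $x\in\mathcal F^\circ$ is sufficiently close to $0$, $d$ solves (3), and

$$r=\|x\|,\qquad\Gamma=c^Tx,\qquad y=x+d.$$

We have $\|x_{\mathcal A}\|\le C\Gamma$ and $\Gamma\le Cr$. By (AS.1),

$$g=c+Bx+\zeta,\qquad h=c+By+\zeta,\qquad\|\zeta\|\le Cr^2. \tag{6}$$

Splitting a vector into its $\mathcal A$ and $\mathcal R$ parts, we obtain from (AS.2) constants $m,K>0$ such that

$$v^TBv\ge m\|v\|^2-K\|v_{\mathcal A}\|^2\quad\text{for all }v. \tag{7}$$

Since $g_{\mathcal R}=O(r)$, the test in (2) fails for bounds that are inactive at $0$. Hence $\mathcal S\subseteq\mathcal A\cup\mathcal J$, and on $\mathcal S$ we have $a^{(i)}=x^{(i)}$ and $g^{(i)}>0$. It follows that

$$G\le C(\Gamma+r^2)\le Cr. \tag{8}$$

Under (AS.3) we also have $\mathcal A\subseteq\mathcal S$.

**Lemma 3.1.** *Under (AS.1)–(AS.2), $\pi(x)\asymp r$, and $\|d\|\le Cr$ uniformly in $\Delta>0$.*

*Proof.* The bound $\pi\le Cr$ follows from Lipschitz continuity. Let $z=P(x-g)$, so that $z_{\mathcal A}=0$ and $z_{\mathcal J}\ge0$. The projection inequality gives $g^Tz\le(x-z)^Tz\le\pi\|z\|$. By (6) and (7), $m\|z\|\le C(\pi+r^2)$. Since $r\le\|z\|+\pi$, we get $r\le C\pi$.

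Now let $i\in\mathcal A$. If $i\in\mathcal S$, then $(d^{(i)})^2\le Gx^{(i)}/g^{(i)}\le Cr^2$. Otherwise $|d^{(i)}|\le\Delta<x^{(i)}\le r$. Thus $d_{\mathcal A}=O(r)$. The optimality conditions of (3) give $d^{(i)}h^{(i)}\le0$ for every $i$. Summing over $\mathcal R$,

$$m\|d_{\mathcal R}\|^2\le-d_{\mathcal R}^T(g_{\mathcal R}+B_{\mathcal R\mathcal A}d_{\mathcal A})\le Cr\|d_{\mathcal R}\|.\qquad∎$$

The next lemma contains the cube root.

**Lemma 3.2.** *Under (AS.1)–(AS.3),*

$$\|y\|\le C\big((r\Gamma)^{1/3}+r^2\big), \tag{9}$$

$$c^TP(y)\le C(r\Gamma+r^4). \tag{10}$$

*If $\mathcal A=\emptyset$ or $\mathcal J=\emptyset$, then $\|y\|\le Cr^2$.*

*Proof.* If $\mathcal S=\emptyset$, then $\mathcal A=\emptyset$, $d$ is the Newton step and $y=O(r^2)$. So let $\mathcal S\ne\emptyset$.

By Lemma 3.1, $y=O(r)$ and $h=c+O(r)$. If $\mathcal A\ne\emptyset$, then (4) forces $\mu>0$ and

$$d^{(i)}=-\frac{1+O(r)}{\mu}\,x^{(i)},\qquad i\in\mathcal A. \tag{11}$$

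We claim that $\mu G\le C(\Gamma+r^2)$. For $\mu\le1$ this is (8). For $\mu>1$ it follows from (11) and $\mu G=-d^Th=-c^Td+O(r^2)$.

The exactness of the scaling enters through the relations

$$G\le x^TWx\le G(1+Cr^2),\qquad Wx=c+O(r). \tag{12}$$

Since $2y^TWd=y^TWy+d^TWd-x^TWx$, equations (4) and (12) give

$$y^Th=-\mu y^TWd\le\tfrac\mu2(x^TWx-G)\le C(r^2\Gamma+r^4).$$

Insert (6) and (7), and use $|\zeta^Ty|\le\frac m2\|y\|^2+Cr^4$. For some constant $C_1$ this yields

$$c^Ty+\tfrac m2\|y\|^2\le K\|y_{\mathcal A}\|^2+C_1(r^2\Gamma+r^4). \tag{13}$$

To prove (9), we distinguish two cases.

*Case 1:* $\frac m4\|y\|^2\le C_1(r^2\Gamma+r^4)$. Then $\|y\|\le C(r\sqrt\Gamma+r^2)$, which implies (9).

*Case 2:* the opposite inequality holds. Then $c^Ty+\frac m4\|y\|^2\le K\|y_{\mathcal A}\|^2$. Since $y=O(r)$, we obtain

$$\|y\|^2\le C\|y_{\mathcal A}\|\qquad\text{and}\qquad c^Ty\le Cr\|y\|.$$

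Expanding $d^TWd\le G\le x^TWx$ with $d=y-x$, and using (12), gives

$$y^TWy\le2x^TWy\le2c^Ty+Cr\|y\|\le Cr\|y\|.$$

Moreover $1/W_{ii}\le C\Gamma$ on $\mathcal A$. Therefore

$$\|y\|^4\le C\|y_{\mathcal A}\|^2\le C\Gamma\,y^TWy\le Cr\Gamma\|y\|,$$

and (9) follows.

We turn to (10). If $\mu\le1$, then (11) gives $y^{(i)}\le Crx^{(i)}$ on $\mathcal A$, which suffices. If $\mu>1$, then (11) gives $-Crx^{(i)}\le y^{(i)}\le x^{(i)}$ on $\mathcal A$. Hence, by (13),

$$c^TP(y)\le c^Ty+Cr\Gamma\le C(\Gamma^2+r\Gamma+r^4)\le C(r\Gamma+r^4).$$

If $\mathcal A=\emptyset$, the last assertion follows from (9). If $\mathcal J=\emptyset$, then $\mathcal S=\mathcal A$. Substituting (11) into $d^TWd=G$ gives $(1+O(r))\mu^{-2}+O(r^2)=1$. Thus $\mu=1+O(r)$ and $y_{\mathcal A}=O(r^2)$. Also $h_{\mathcal R}=-\mu G\Delta^{-2}d_{\mathcal R}=O(r^2)$, so (6) and (7) give $y_{\mathcal R}=O(r^2)$. ∎

For $\theta>0$, define

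$$\varrho=\varrho(\theta)=\frac{2+\sqrt{1+3\theta}}3,\qquad\kappa=3\varrho-1,\qquad\text{so that}\quad\theta=\kappa(\varrho-1). \tag{14}$$

Note that $\varrho(1)=4/3$ and $\varrho(5)=2$.

**Theorem 3.1.** *Let (AS.1)–(AS.3) hold and let $x_0$ be sufficiently close to $x_*$. Then Algorithm 2.1 converges to $x_*$, and the following statements hold.*

*(i) The R-order is at least $\varrho(\min\{\theta,1\})$. In particular, it is at least $4/3$ for $\theta\ge1$.*

*(ii) If $\theta\ge1$ and either $\mathcal A=\emptyset$ or $\mathcal J=\emptyset$, the convergence is Q-quadratic.*

*(iii) If instead $\sigma_k\equiv1-\beta$ for a fixed $\beta\in(0,1)$, as in the implementation of [11], then $x_k\to x_*$ and $f(x_k)-f(x_*)=O((1-\beta)^k)$.*

*Proof.* Since $\|P(y)\|\le\|y\|$, Lemma 3.2 gives

$$r_+\le\sigma r+C\big((r\Gamma)^{1/3}+r^2\big),\qquad\Gamma_+\le\sigma\Gamma+C(r\Gamma+r^4). \tag{15}$$

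(i) We use only $\sigma\le Cr^\theta$, so we may assume $\theta\le1$. Then $\kappa\le3$. Put $\omega=\max\{r,\Gamma^{1/\kappa}\}$. By (14), $\varrho\le1+\theta$ and $\theta+\kappa=\kappa\varrho$. Hence (15) gives $r_+\le C\omega^\varrho$ and $\Gamma_+\le C\omega^{\kappa\varrho}$, that is,

$$\omega_+\le C\omega^\varrho. \tag{16}$$

As $r\le\omega$, the assertion follows by induction.

(ii) Here $r_+\le\sigma r+\|y\|\le Cr^2$.

(iii) Fix $\lambda\in(\sigma,\sqrt\sigma)$. Young's inequality turns the first bound in (15) into $r_+\le\lambda r+C_2\sqrt\Gamma$. Choose $L$ with $\lambda+C_2/L\le\sqrt\sigma$, and put $\nu=\max\{r/L,\sqrt\Gamma\}$. Then (15) gives $\nu_+\le\sqrt\sigma\,\nu(1+C\nu)$.

For small $\nu_0$, the sequence $\nu_k$ therefore decreases geometrically. The product of the factors $1+C\nu_k$ is then finite, and $\nu_k\le C\sigma^{k/2}$. Finally, $f(x)-f(0)=\Gamma+O(r^2)$. ∎

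We now show that the cube root is attained. Suppose that

$$\mathcal A\ne\emptyset,\qquad\mathcal J\ne\emptyset,\qquad\epsilon<\lambda_{\min}(H_{\mathcal R\mathcal R}). \tag{17}$$

Let $E$ be the diagonal matrix indexed by $\mathcal R$ with ones on $\mathcal J$ and zeros on $\mathcal I$. The function $\frac12w^T(H_{\mathcal R\mathcal R}-\epsilon E)w-\sum_{j\in\mathcal J}\log w^{(j)}$ has a minimizer. Extending it by zeros and normalizing gives a unit vector $v$ with

$$v_{\mathcal A}=0,\qquad v_{\mathcal J}>0,\qquad(Hv)_{\mathcal J}>\epsilon v_{\mathcal J},\qquad(Hv)_{\mathcal I}=0.$$

Define a linear map $\Pi$ by $(\Pi x)_{\mathcal A}=0$ and $(\Pi x)_{\mathcal R}=H_{\mathcal R\mathcal R}^{-1}EH_{\mathcal R\mathcal R}x_{\mathcal R}$. Then $\Pi^2=\Pi$ and $\Pi v=v$. Choose a ball $U$ about $v$ on which $w^{(j)}$, $(Hw-\epsilon w)^{(j)}$ and $(\Pi w)^{(j)}$ have a positive lower bound for all $j\in\mathcal J$.

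**Lemma 3.3.** *Let (AS.1)–(AS.3) and (17) hold, and fix $\delta\in(0,\frac12)$. Put $\xi=(\Gamma/r^2)^{1/3}$. If $x/r\in U$ and $r^{1-\delta}\le\xi\le r^\delta$, then*

$$\mu\asymp\xi,\qquad y_{\mathcal A}<0,\qquad P(y)=\mu\big(\Pi x+O(r^{1+\delta})\big).$$

*Proof.* For $j\in\mathcal J$ we have $x^{(j)}\asymp g^{(j)}\asymp r$ and $g^{(j)}>\epsilon x^{(j)}$. Hence $\mathcal S=\mathcal A\cup\mathcal J$ and $W_{jj}\asymp1$. By (9), $\|y\|\le C\xi r$, so $|d^{(j)}|\asymp r$. Now (4) and (6) give $\mu r\le C|h^{(j)}|\le C\xi r$, that is, $\mu\le C\xi$.

In the other direction, (11) and the constraint give

$$\frac{\Gamma}{C\mu^2}\le\sum_{i\in\mathcal A}W_{ii}(d^{(i)})^2\le G-\sum_{j\in\mathcal J}W_{jj}(x^{(j)}-y^{(j)})^2\le g_{\mathcal A}^Tx_{\mathcal A}+2g_{\mathcal J}^Ty_{\mathcal J}\le C\xi r^2.$$

Since $\Gamma=\xi^3r^2$, we get $\mu\ge\xi/C$. As $\mu$ is small, (11) shows that $y_{\mathcal A}<0$ and $\|y_{\mathcal A}\|\le C\Gamma/\mu\le Cr^2$.

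The matrix $W_{\mathcal R\mathcal R}$ is bounded, and $(Wx)_{\mathcal R}=EH_{\mathcal R\mathcal R}x_{\mathcal R}+O(r^2)$ because $x_{\mathcal A}=O(r^2)$. The rows $\mathcal R$ of $h=\mu W(x-y)$ therefore read

$$H_{\mathcal R\mathcal R}y_{\mathcal R}=\mu EH_{\mathcal R\mathcal R}x_{\mathcal R}+O(r^2+\mu^2r).$$

The bounds on $\xi$ give $r^2+\mu^2r=O(\mu r^{1+\delta})$, so $y=\mu(\Pi x+O(r^{1+\delta}))$. The point $\mu\Pi x$ is feasible and $P$ is nonexpansive, so $P(y)$ has the same expansion. ∎

**Theorem 3.2.** *Let (AS.1)–(AS.3) and (17) hold, and let $0<\theta<5$. Every neighbourhood of $x_*$ contains a nonempty open set of starting points from which Algorithm 2.1 converges to $x_*$ with*

$$\|x_{k+1}-x_*\|\asymp\|x_k-x_*\|^{\varrho(\theta)}.$$

*In particular, for $\theta=1$ the Q-order is exactly $4/3$.*

*Proof.* We have $1<\varrho<2$ and $2<\kappa<5$. Fix $0<\delta<\min\{\varrho-1,2-\varrho\}$. Put $w=x/r$ and $z=\log(\Gamma/r^\kappa)$, so that $\xi=r^{\varrho-1}e^{z/3}$.

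Suppose that $w\in U$ and $|z|\le Z$, where $Z$ is chosen below. If $r$ is small enough, depending on $Z$, then Lemma 3.3 applies. Also $\sigma\asymp r^\theta$ and $\theta-(\varrho-1)>\varrho-1>\delta$, so $\sigma\le\mu r^\delta$. Hence

$$x_+=\mu\big(\Pi x+O(r^{1+\delta})\big),\qquad r_+\asymp r^\varrho e^{z/3},\qquad\Gamma_+=\sigma\Gamma\asymp r^{\kappa\varrho}e^z, \tag{18}$$

with constants independent of $Z$. It follows that

$$|z_+|\le|1-\kappa/3|\,|z|+C_3\le\tfrac23|z|+C_3.$$

With $Z=3C_3$, the condition $|z|\le Z$ is preserved. For small $r$ we also have $r_+\le r/2$.

It remains to keep $w$ in $U$. The map $T(w)=\Pi w/\|\Pi w\|$ satisfies $T\circ T=T$ and $T(v)=v$, and it is Lipschitz where $\|\Pi w\|$ is bounded below. By (18), $w_+=T(w)+O(r^\delta)$, and so $T(w_+)=T(w)+O(r^\delta)$. Thus, as long as $w_0,\dots,w_k\in U$,

$$\|w_{k+1}-v\|\le C\|w_0-v\|+C\sum_{j\le k}r_j^\delta\le C(\|w_0-v\|+r_0^\delta).$$

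Consequently (18) holds for all $k$ if $|z_0|<Z$ and if $r_0$ and $\|w_0-v\|$ are small enough. These conditions define an open set, which contains $tv+t^\kappa c/\|c\|^2$ for all small $t>0$. ∎

Along these sequences $\mu_k\to0$. The strongly active variables overshoot their bounds by the factor $1/\mu_k$, and the projection removes the overshoot. Meanwhile the degenerate variables take nearly full Newton steps.

If $\mathcal F$ is the orthant and $\mathcal I=\emptyset$, then every pair $(x_k,g_k)$ in this proof could equally have come from a linear objective. Consider any diagonal scaling that depends only on $(x,g,\Delta)$ and is exact whenever $\mathcal S=\{1,\dots,n\}$. By Proposition 2.1 it produces the same iterates in (5), so it is subject to the same limit on the order.

## 4. Global convergence properties

A projected step need not reduce the model. Following the idea of two trial steps in [10], we compare it with a gradient step. Let $\chi=1+\|B\|$ and

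$$p^{(i)}=-\operatorname{sign}(g^{(i)})\min\{|g^{(i)}|/\chi,\ a^{(i)},\ \Delta\},\qquad\alpha=(1+\|p\|^2/\Delta^2)^{-1/2}.$$

Both $P(x+d)-x$ and $\alpha p$ are feasible steps lying in the ellipsoid of (3).

**Algorithm 4.1** (Safeguarded iteration)

*Step 0.* Choose $x_0\in\mathcal F^\circ$, $0<\Delta_0\le\bar\Delta$ and $\eta\in(0,1)$. Set $k=0$.

*Step 1.* If $\pi(x_k)=0$, stop. Otherwise set $\sigma_k=\min\{\frac12,\pi(x_k)\}$ and solve (3).

*Step 2.* Let $s_k$ be whichever of $(1-\sigma_k)(P(x_k+d_k)-x_k)$ and $(1-\sigma_k)\alpha_kp_k$ has the smaller model value. Put $\mathrm{Pred}_k=-q_k(s_k)$ and $\mathrm{Ared}_k=f(x_k)-f(x_k+s_k)$.

*Step 3.* If $\mathrm{Ared}_k\ge\eta\,\mathrm{Pred}_k$, set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\in[\Delta_k,\bar\Delta]$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$. Increase $k$ and go to Step 1.

We no longer assume (AS.3), and use instead:

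**(AS.4)** The set $\{x\in\mathcal F:f(x)\le f(x_0)\}$ is compact.

**Lemma 4.1.** *Under (AS.1) and (AS.4), every iteration satisfies*

$$G+\min\{\pi,\Delta\}^2\le C\,\mathrm{Pred},\qquad\|s\|^2\le G/\epsilon+\Delta^2\le C\Delta,\qquad|\mathrm{Ared}-\mathrm{Pred}|\le C\|s\|^3.$$

*Proof.* From the definition of $p$,

$$-g^Tp\ge\chi\|p\|^2,\qquad-g^Tp\ge\epsilon G/\chi,\qquad\|p\|\ge\min\{\pi/\chi,\Delta\}.$$

The first inequality gives $q(\tau p)\le\frac\tau2g^Tp$ for $\tau\in[0,1]$. Hence the method is monotone, and $g$ and $\chi$ are bounded. Since $(1-\sigma)\alpha\ge1/(2\sqrt{n+1})$, the first assertion follows.

The second follows from the constraint in (3) and $G\le\sqrt n\,\Delta\|g\|$. All trial points thus lie in a bounded set, and Taylor's theorem gives the third. ∎

**Theorem 4.1.** *Let (AS.1) and (AS.4) hold, and suppose that Algorithm 4.1 does not stop. Then $\liminf\pi(x_k)=0$. If a stationary accumulation point $x_*$ satisfies (AS.2), then $x_k\to x_*$ with R-order at least $4/3$. If (17) also holds at $x_*$, the Q-order is exactly $4/3$ from a nonempty open set of starting points.*

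*Proof.* Suppose that $\pi(x_k)$ is bounded away from zero. Lemma 4.1 gives $\|s\|^2\le C\,\mathrm{Pred}$, and so $|\mathrm{Ared}/\mathrm{Pred}-1|\le C\sqrt\Delta$. The radii are then bounded away from zero. Infinitely many steps are accepted, each reducing $f$ by a fixed amount, which contradicts (AS.4).

Now normalize $x_*$ as in Section 3. Near $0$ we have $\|s\|\le Cr$ and $\pi\asymp r$ by Lemma 3.1, since $\|p\|\le\pi$. Hence

$$\|s\|^2\le C\min\{\pi^2,G+\Delta^2\}\le C\,\mathrm{Pred},$$

and $|\mathrm{Ared}/\mathrm{Pred}-1|\le Cr$. Every step taken near $0$ is therefore accepted.

By (7), $f(x)-f(0)\ge\frac m4r^2$ for feasible $x$ near $0$. Since $f(x_k)$ decreases to $f(0)$ and $r_+\le Cr$, the iterates eventually cannot leave any given small ball about $0$. So $x_k\to0$ and (AS.3) holds.

Put $\omega=\max\{r,\Gamma^{1/3}\}$. Let $\tilde x$ and $\hat x$ be the points reached by the first and second trial steps. By (16), $\|\tilde x\|\le C\omega^{4/3}$ and $c^T\tilde x\le C\omega^4$. Since $p_{\mathcal A}=-x_{\mathcal A}$ and $\alpha=1-O(r^2)$, we also have $c^T\hat x\le Cr\Gamma\le C\omega^4$.

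For feasible $z=O(r)$, we have $q(z-x)-q(-x)=(c+\zeta)^Tz+\frac12z^TBz$. By (7), this quantity lies between $\frac m4\|z\|^2-Cr^4$ and $c^Tz+C(\|z\|^2+r^4)$. Thus, whenever $\hat x$ is selected,

$$\|\hat x\|^2\le C(c^T\tilde x+\|\tilde x\|^2+r^4)\le C\omega^{8/3}. \tag{19}$$

In either case $\omega_+\le C\omega^{4/3}$.

Finally, take the sequences of Theorem 3.2 with $\theta=1$ and $\underline\Delta=\Delta_0$. Along them $x_{\mathcal A}=o(r)$, so $\|p\|\le\big(\|H\|/(1+\|H\|)+o(1)\big)r$ and $\|\hat x\|\ge r/C$. Since $\omega\asymp r$ there, (19) fails for small $r$. Algorithm 4.1 therefore always selects and accepts $\tilde x$, and reproduces these sequences. ∎

## 5. Two variants

### 5.1. Truncation

It is reported in [11] that truncated solutions of (3) are usually very short and violate the sufficient decrease condition. They can in fact destroy convergence. Consider

$$\min\ x^{(1)}+\tfrac12(x^{(2)})^2\quad\text{s.t.}\quad x\ge0. \tag{20}$$

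The only stationary point is $0$, and it satisfies (AS.2) and (17). The model is exact, so a ratio test never rejects a step.

**Theorem 5.1.** *For problem (20), let $\Delta_k\ge1$ and $x_{k+1}=x_k+\beta_k\tau_kd_k$. Here $d_k$ solves (3) with the exact Hessian, $\tau_k$ is the largest feasible step length in $(0,1]$, and $0<\beta\le\beta_k<1$. Then, for every $x_0\in(0,1]^2$, the iterates converge to a nonstationary point. Algorithm 2.1 converges to $0$ from all these points.*

*Proof.* Write $x=(s,t)\in(0,1]^2$. Both indices belong to $\mathcal S$, and (4) gives

$$d=\Big(-\frac s\mu,\ -\frac t{1+\mu}\Big),\qquad\frac s{\mu^2}+\frac{t^2}{(1+\mu)^2}=s+t^2.$$

Hence $0<\mu<1$, $\tau=\mu$, and

$$\frac s{\mu^2}\ge\frac{\mu(2+\mu)}{(1+\mu)^2}\,t^2\ge\tfrac34\mu t^2.$$

The update is $s_+=(1-\beta_k)s$ and $t_+=(1-\beta_k\mu/(1+\mu))t\ge(1-\beta_k/2)t$. Each step therefore multiplies $s/t^2$ by at most

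$$\frac{1-\beta_k}{(1-\beta_k/2)^2}\le1-\Big(\frac\beta{2-\beta}\Big)^2<1.$$

Since $\mu^3\le\frac43s/t^2$, the series $\sum\mu_k$ converges. Thus $s_k\to0$, while $t_k$ has a positive limit.

For Algorithm 2.1 we have instead $s_+=\sigma s\le s/2$ and $t_+\le3t/4$. ∎

### 5.2. The smallest exact ellipsoid

Proposition 2.1 suggests using the matrix $xx^T$ for the variables near their bounds. We select these variables as in [4]. Let

$$b^{(i)}=\min\{x^{(i)}-l^{(i)},\,u^{(i)}-x^{(i)},\,1\},\qquad\mathcal N=\{i:b^{(i)}<\min\{1,\sqrt{\pi(x)}\}\}.$$

Let $e$ be the step that moves each variable in $\mathcal N$ to its nearest bound and leaves the others unchanged. We minimize $q$ over the ellipsoid

$$\Big\{\tau e+z:\ z_{\mathcal N}=0,\ \ \tau^2+\sum_{i\notin\mathcal N}\big(z^{(i)}/b^{(i)}\big)^2\le1\Big\}. \tag{21}$$

This is again an ordinary trust region subproblem. All its steps satisfy $|d^{(i)}|\le b^{(i)}$, so they are feasible. Active set Newton methods based on [4] also attain the rate below. Here it is attained by minimizing over a feasible ellipsoid centred at the iterate.

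**Theorem 5.2.** *Let (AS.1) hold. Suppose, in the normalization of Section 3, that $v^THv>0$ for all $v\ne0$ with $v_{\mathcal A}=0$ and $v_{\mathcal J}\ge0$. Let $d_k$ minimize $q_k$ over (21), and set $x_{k+1}=x_k+(1-\sigma_k)d_k$ with $\sigma_k=\min\{\frac12,\pi(x_k)\}$. Then the iteration converges Q-quadratically to $x_*$ from every sufficiently close $x_0\in\mathcal F^\circ$.*

*Proof.* Inequality (7) now holds for all $v$ with $v_{\mathcal J}\ge0$. This is all that the proof of $\pi\asymp r$ used. Hence, near $0$, we have $\mathcal N=\mathcal A\cup\mathcal J$ and $e_{\mathcal N}=-x_{\mathcal N}$, and $b^{(i)}$ is bounded away from zero on $\mathcal I$.

With $h=g+Bd$, the optimality conditions give $\lambda\ge0$ such that

$$h_{\mathcal N}^Tx_{\mathcal N}=\lambda\tau,\qquad h^{(i)}=-\lambda d^{(i)}/(b^{(i)})^2\quad(i\in\mathcal I). \tag{22}$$

Since $d_{\mathcal N}=O(r)$ and $d_{\mathcal I}^Th_{\mathcal I}\le0$, we get $d=O(r)$ as in Lemma 3.1. Put $y=x+d$ and $\gamma=\sum_{i\in\mathcal I}(x^{(i)}/b^{(i)})^2=O(r^2)$. The step $-(1-\gamma)x$ lies in (21), because $(1-\gamma)^2(1+\gamma)\le1$.

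*Case 1:* $\tau\le1-\gamma$. The vector $v=y-\gamma x$ satisfies $v_{\mathcal N}\ge0$, and optimality gives $h^Tv\le0$. By (6), $h=c+Bv+O(r^2)$. Also $c^Tv\ge K\|v_{\mathcal A}\|^2$, since $v_{\mathcal A}$ is small and nonnegative. So (7) gives $m\|v\|^2\le Cr^2\|v\|$, and $y=O(r^2)$.

*Case 2:* $\tau>1-\gamma$. Then $y_{\mathcal N}=(1-\tau)x_{\mathcal N}=O(r^3)$. By (22), $\lambda=O(r)$ and $h_{\mathcal I}=O(r^2)$. Now (6) and (7) give $y_{\mathcal I}=O(r^2)$.

In both cases $x_+=\sigma x+(1-\sigma)y=O(r^2)$. ∎

## 6. Conclusion

Exactness for linear objectives determines the Wang–Yuan ellipsoid among diagonal ones. Under (AS.1)–(AS.3), and with the customary damping, its projected step converges superlinearly without strict complementarity, and the worst-case order is exactly 4/3. Truncation can destroy convergence. A rank-one exact scaling gives quadratic convergence under a weaker second-order condition.

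Our order is sharp for damping exponents $0<\theta\le1$. For $1<\theta<5$ we have shown only that the worst-case R-order lies between $4/3$ and $\varrho(\theta)<2$, and for $\theta\ge5$ only that it is at least $4/3$. We have not treated inexact subproblem solutions, and we report no numerical experiments.
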